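\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\EX}{\mathbf{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ot}{\otimes}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CS}{C_{\mathrm{Shan}}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Capacity Formula for\\ Symmetric Generalized Amplitude Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized amplitude damping channel (GADC) describes a qubit relaxing in a thermal bath. Siddhu, Chatterjee, Jagannathan, Mandayam and Tayur showed that the symmetric GADC, with mixing parameter $n=1/2$ and any damping $p$, has Shannon, product-state and classical capacity $1-h\big((1-\sqrt{1-p})/2\big)$. Their proof rests on King's additivity theorem for unital qubit channels. We give a short, self-contained proof. The channel is a composition of two random flips, whose axes can be chosen to suit the input state. One application of the operator concavity of the logarithm then supplies the required output entropy, qubit by qubit. The proof needs no convex decomposition of the channel, no norm or determinant inequality, and no monotonicity of quantum relative entropy. The damping may vary from qubit to qubit, so we also recover the capacity of the symmetric GAD queue-channel when the waiting times are ergodic and known only to the receiver.
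\end{abstract}

\section{Introduction}
\label{sec:intro}

Entangled codewords and joint measurements are expensive, and it is useful to know when a quantum link can do without them. This is usually hard to decide. A converse has to control every entangled input to arbitrarily many channel uses, and for some channels such inputs do help~\cite{Hastings09}.

The generalized amplitude damping channel (GADC) is a standard model of noise in qubit links and memories~\cite{KSW20}. It has a damping parameter $p$ and a mixing parameter $n$. The main theorem of Siddhu et al.~\cite[Theorem~1]{Siddhu21} states that at $n=1/2$ neither resource is needed: the classical capacity is that of a binary symmetric channel, obtained by preparing and measuring each qubit in a fixed basis. From this they derive the capacity of a \emph{queue-channel}, in which the damping of a qubit depends on how long it waits in a buffer.

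Achievability in this theorem is a one-qubit calculation. The difficulty lies in the converse, which~\cite{Siddhu21} obtains from King's additivity theorem~\cite{King02} and a formula for the Holevo information of the GADC~\cite{HouFang07}. We prove the converse directly.

\subsection{Our Contributions}

Let $q=(1-\sqrt{1-p})/2$ and let $h$ be the binary entropy. We show that each use of the symmetric GADC contributes at least $h(q)$ to the output entropy, however the inputs are entangled. There are two steps.

First, the channel is a flip with probability $q$ about an equatorial axis of the Bloch sphere, followed by an independent flip about the perpendicular equatorial axis. Every such pair of axes gives the same channel. We may therefore take the axis of the last flip to be orthogonal to the Bloch vector of the qubit.

Second, the entropy after that last flip is bounded by writing down the operator concavity of the logarithm for two particular matrices and taking a trace.

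The capacity theorem follows by induction, for all $0\le p\le1$ (Theorem~\ref{thm:main}). The whole argument is in Sec.~\ref{sec:gadc}. It relies on two textbook facts, whose short proofs are included in Sec.~\ref{sec:prelim}. In Sec.~\ref{sec:queue} we deduce the queue-channel capacity under the assumptions of~\cite{Siddhu21}. Sec.~\ref{sec:concl} discusses the scope of the method.

\subsection{Related Work}
\label{sec:related}

The closest work is King's~\cite{King02}, and we follow his overall plan: reduce to dephasing in a basis in which the qubit is unbiased, and compare the output with its two diagonal blocks. His reduction writes a unital qubit channel as a convex combination of rotated dephasing channels. It proceeds through a case analysis of extreme points and uses rotational symmetry to make the bases unbiased. His dephasing bound is a Schatten norm inequality, derived from Epstein's concavity theorem~\cite{Epstein73}, and the entropy bound is obtained by differentiation.

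Two later arguments replace the second half of King's proof. Amosov~\cite[Proposition~2]{Amosov04} derived the entropy bound for dephasing from the monotonicity of quantum relative entropy, a theorem equivalent to strong subadditivity. He applied it to the depolarizing and two-Pauli channels~\cite{Amosov04,Amosov06}. Song, Wang, Tomamichel and Fang~\cite[Lemma~3 and Appendix~D]{Song26} use an elementary block determinant inequality instead. They keep King's convex decomposition and prove a family of inequalities for shifted log-determinants, from which the entropy bound follows in a further step.

The inequality in Lemma~\ref{lem:flip} below is thus due to King and Amosov. Nor do we claim as new the Pauli form of the symmetric GADC (see, e.g.,~\cite{Kianvash22}); a pair of independent flips is often called the BB84 channel. Our contribution is to shorten both halves of the plan. An exact factorization, adapted to the input, takes the place of the convex decomposition. The dephasing bound is proved for the entropy itself, in one step, from an elementary matrix inequality. We have not found either argument in the literature.

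Much broader additivity theorems appeared in 2026. They cover amplitude damping~\cite{Tang26}, the GADC for every $n$~\cite{Fang26,OpenAI26}, all qubit channels~\cite{Wu26}, and all channels with a qubit output~\cite{AdessoFang26}. Each of~\cite{Fang26,OpenAI26,Wu26,AdessoFang26} could replace King's theorem in~\cite{Siddhu21}. This generality calls for more machinery, such as the block-matrix compression inequalities of~\cite{Fang26,AdessoFang26}.

On the queuing side, the binary symmetric queue-channel was treated in~\cite{Chatterjee18}, and a converse for additive quantum queue-channels was proved in~\cite{Mandayam20}. The results of~\cite{Siddhu21} were extended to unital qubit channels in~\cite{Siddhu21b}.

\section{Preliminaries}
\label{sec:prelim}

Hilbert spaces are finite dimensional and $\log$ is to base two. We write $S(\rho)=-\Tr\rho\log\rho$ for the entropy of a state, $[\psi]$ for the projector onto a unit vector $\ket\psi$, and $\sigma^x,\sigma^y,\sigma^z$ for the Pauli matrices.

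\subsection{Classical Capacities of a Quantum Channel}

Consider $k$ uses of a channel $\BC$. A symbol $X$ with distribution $p(x)$ selects an input state $\rho_x$, and the output $\tau_x=\BC^{\ot k}(\rho_x)$ is measured with a POVM $\{\Lambda_y\}$. The outcome $Y$ is related to $X$ by the \emph{induced channel} $p(y|x)=\Tr(\Lambda_y\tau_x)$.

The supremum of $I(X;Y)/k$ over all these choices, including $k$, is the \emph{classical capacity} $C_{jj}(\BC)$. Restricting the $\rho_x$ to product states gives the \emph{product-state capacity} $C_{pj}(\BC)$. Restricting to $k=1$ gives the \emph{Shannon capacity} $\CS(\BC)$. Thus
\begin{equation}
\CS(\BC)\le C_{pj}(\BC)\le C_{jj}(\BC).
\label{eq:order}
\end{equation}
The \emph{Holevo quantity} of the output ensemble is $S\big(\sum_xp(x)\tau_x\big)-\sum_xp(x)S(\tau_x)$. Its supremum over input ensembles is the Holevo information $\chi^{(1)}(\BC^{\ot k})$, and $\chi(\BC)=\lim_k\chi^{(1)}(\BC^{\ot k})/k$. The Holevo--Schumacher--Westmoreland theorem~\cite{Holevo98,SW97} identifies $C_{pj}$ with $\chi^{(1)}$ and $C_{jj}$ with $\chi$. We will not need it, since we evaluate all five quantities directly.

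\subsection{Two Standard Facts}

The first fact is the operator concavity of the logarithm~\cite[Ch.~V]{Bhatia97}. For positive definite matrices $P,Q$ and $0\le q\le1$,
\begin{equation}
(1-q)\log P+q\log Q\le\log\big((1-q)P+qQ\big).
\label{eq:concave}
\end{equation}
Indeed, $\bra vP^{-1}\ket v=\max_w\big(2\,\mathrm{Re}\langle v|w\rangle-\bra wP\ket w\big)$ is a maximum of affine functions of $P$, hence convex in $P$. Now use $\ln P=\int_0^\infty\big((1+t)^{-1}I-(P+tI)^{-1}\big)\,dt$.

The second fact is a weak form of Holevo's bound. For states $\tau_x$ in dimension $d$ and any POVM,
\begin{equation}
I(X;Y)\le\log d-\min_xS(\tau_x).
\label{eq:info}
\end{equation}
The proof is classical. Let $r(y)=\Tr\Lambda_y/d$, and let $\{\ket j\}$ be an eigenbasis of $\tau_x$. The transition probabilities $\bra j\Lambda_y\ket j$ carry the spectrum of $\tau_x$ to $p(\cdot|x)$ and the uniform distribution to $r$. By the log-sum inequality, the Kullback--Leibler divergence satisfies $D\big(p(\cdot|x)\|r\big)\le\log d-S(\tau_x)$. Finally, $I(X;Y)=\sum_xp(x)D\big(p(\cdot|x)\|r\big)-D(p_Y\|r)$, where $p_Y$ is the distribution of $Y$.

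The right side of~\eqref{eq:info} also bounds the Holevo quantity, because no state has entropy above $\log d$.

\section{Symmetric Generalized Amplitude Damping}
\label{sec:gadc}

The GADC $\AC_{p,n}$, with $p,n\in[0,1]$, acts on Bloch vectors by
\[
(x,y,z)\mapsto\big(\sqrt{1-p}\,x,\ \sqrt{1-p}\,y,\ (1-p)z+p(1-2n)\big).
\]
Write $\AC_p=\AC_{p,1/2}$ and $q=(1-\sqrt{1-p})/2$. Then $\AC_p$ fixes $I$, multiplies $\sigma^x$ and $\sigma^y$ by $1-2q$, and multiplies $\sigma^z$ by $(1-2q)^2$.

For an angle $\theta$, put
\[
U=\cos\theta\,\sigma^x+\sin\theta\,\sigma^y,\qquad V=-\sin\theta\,\sigma^x+\cos\theta\,\sigma^y .
\]
The matrices $U,V,\sigma^z$ square to $I$ and anticommute in pairs. Hence the \emph{flip}
\[
\FC_U(\rho)=(1-q)\rho+qU\rho U
\]
fixes $I$ and $U$, and multiplies $V$ and $\sigma^z$ by $1-2q$. The same holds with $U$ and $V$ exchanged. Comparing actions on the basis $I,U,V,\sigma^z$ gives
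\begin{equation}
\AC_p=\FC_U\circ\FC_V\qquad\text{for every }\theta.
\label{eq:factor}
\end{equation}

\subsection{Output Entropy}
\label{sec:entropy}

We begin with a single flip. Let $\ket\pm$ be the eigenvectors of $U$. On $\mathbb C^2\ot\HC$ we abbreviate $U\ot I$ to $U$.

\begin{lemma}
\label{lem:flip}
Let $\omega$ be a state on $\mathbb C^2\ot\HC$ with $\Tr(\omega U)=0$, so that $\omega_\pm=2\bra\pm\omega\ket\pm$ are states on $\HC$. Then $\tau=(1-q)\omega+qU\omega U$ satisfies
\[
S(\tau)\ge h(q)+\tfrac12S(\omega_+)+\tfrac12S(\omega_-).
\]
\end{lemma}

\begin{proof}
Mixing $\omega$ with the maximally mixed state preserves the hypothesis. By continuity we may therefore assume that $\omega$ is positive definite and $0<q<1$. Note that
\[
\tau+U\tau U=\omega+U\omega U=[+]\ot\omega_++[-]\ot\omega_- .
\]
So~\eqref{eq:concave}, with $P=\tau/(1-q)$ and $Q=U\tau U/q$, reads
\begin{equation}
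h(q)I+(1-q)\log\tau+q\,U(\log\tau)U\ \le\ [+]\ot\log\omega_++[-]\ot\log\omega_- .
\label{eq:key}
\end{equation}
Take the trace against $\omega$. The left side gives $h(q)+\Tr\tau\log\tau=h(q)-S(\tau)$. The right side gives $-\frac12S(\omega_+)-\frac12S(\omega_-)$.
\end{proof}

The free angle in~\eqref{eq:factor} lets us meet the hypothesis of the lemma for any input.

\begin{proposition}
\label{prop:entropy}
Let $p_1,\dots,p_k\in[0,1]$ and $q_i=(1-\sqrt{1-p_i})/2$. Every state $\rho$ of $k$ qubits satisfies
\[
S\big((\AC_{p_1}\ot\dots\ot\AC_{p_k})(\rho)\big)\ge\sum_{i=1}^kh(q_i).
\]
\end{proposition}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Choose $\theta$ so that $(\cos\theta,\sin\theta,0)$ is orthogonal to the Bloch vector of the first qubit, that is, $\Tr(\rho U)=0$. With flip probability $q_1$ and $\BC=\AC_{p_2}\ot\dots\ot\AC_{p_k}$, set
\[
\rho'=(\FC_V\ot\id)(\rho),\qquad\omega=(\id\ot\BC)(\rho').
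\]
By~\eqref{eq:factor}, the channel output is $\tau=(1-q_1)\omega+q_1U\omega U$. Also
\[
\Tr(\omega U)=\Tr(\rho'U)=(1-2q_1)\Tr(\rho U)=0 .
\]
Thus $\rho'_\pm=2\bra\pm\rho'\ket\pm$ are states of $k-1$ qubits, and $\omega_\pm=\BC(\rho'_\pm)$. Lemma~\ref{lem:flip} and the induction hypothesis give
\[
S(\tau)\ge h(q_1)+\tfrac12S\big(\BC(\rho'_+)\big)+\tfrac12S\big(\BC(\rho'_-)\big)\ge\sum_{i=1}^kh(q_i).\qedhere
\]
\end{proof}

\subsection{Induced Channel and Capacity}

As in~\cite{Siddhu21}, encode a bit in the eigenvectors $\ket{x\pm}$ of $\sigma^x$ and measure the output in the same basis. Since
\begin{equation}
\AC_p([x\pm])=(1-q)[x\pm]+q[x\mp],
\label{eq:bsc}
\end{equation}
the induced channel is binary symmetric with flip probability $q$. We can now prove that it is optimal.

\begin{theorem}[{\cite[Theorem~1]{Siddhu21}}]
\label{thm:main}
For every $p\in[0,1]$, with $q=(1-\sqrt{1-p})/2$, the symmetric GADC satisfies
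\[
\CS(\AC_p)=C_{pj}(\AC_p)=C_{jj}(\AC_p)=\chi^{(1)}(\AC_p)=\chi(\AC_p)=1-h(q).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:entropy}, every output of $\AC_p^{\ot k}$ has entropy at least $kh(q)$. By~\eqref{eq:info} with $d=2^k$, every induced channel has $I(X;Y)\le k(1-h(q))$. Hence $C_{jj}(\AC_p)\le1-h(q)$. A uniform bit sent through~\eqref{eq:bsc} gives $\CS(\AC_p)\ge1-h(q)$. By~\eqref{eq:order}, all three capacities equal $1-h(q)$.

Likewise, the Holevo quantity of any output ensemble of $\AC_p^{\ot k}$ is at most $k(1-h(q))$. The $2^k$ products of the states $[x\pm]$, taken with equal probabilities, attain this value: each output has entropy $kh(q)$, and their average is $I/2^k$. So $\chi^{(1)}(\AC_p^{\ot k})=k(1-h(q))$ for every $k$.
\end{proof}

\section{Decoherence in a Buffer}
\label{sec:queue}

Proposition~\ref{prop:entropy} allows a different damping for each qubit. The queue-channel capacity of~\cite{Siddhu21} therefore follows from it by Fano's inequality and random coding. These classical arguments are standard~\cite{CoverThomas06,Chatterjee18}, and we include them for completeness.

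\subsection{The symmetric GAD queue-channel}

Qubits pass through a single-server queue. The inter-arrival times $A_i$ and service times $B_i$ are independent i.i.d.\ sequences with means $1/\lambda$ and $1/\mu$, where $\lambda<\mu$. The time spent by qubit $i$ in the system is $W_i$, where
\[
W_1=B_1,\qquad W_{i+1}=\max(W_i-A_i,0)+B_{i+1}.
\]
Given these times, $k$ qubits undergo the channel $\bigotimes_{i=1}^k\AC_{p_{\mathrm{eff}}(W_i)}$, for a measurable function $p_{\mathrm{eff}}:[0,\infty)\to[0,1]$.

We make the assumptions of~\cite{Siddhu21}. The times are independent of the message and unknown to the sender. The receiver has the record $Z$ of arrival and departure times, and so knows $W_1,\dots,W_k$. The waiting times are ergodic with stationary distribution $\pi$. We use this last assumption only in the form
\begin{equation}
\frac1k\sum_{i=1}^kh\big(q(W_i)\big)\to\bar h:=\EX_\pi\big[h\big(q(W)\big)\big]\quad\text{in probability},
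\label{eq:ergodic}
\end{equation}
where $q(w)=\big(1-\sqrt{1-p_{\mathrm{eff}}(w)}\big)/2$.

\begin{definition}
Let $T_k=\EX[A_1+\dots+A_{k-1}+W_k]$. A rate $R\ge0$ is achievable if there are $k$-qubit codes with $M_k\ge2^{RT_k}$ messages and average error probability $\epsilon_k\to0$. Codewords may be entangled, and the decoding POVM may be joint and depend on $Z$. The capacity is the supremum of the achievable rates.
\end{definition}

We have $T_k/k\to1/\lambda$. To see this, note that $W_k-B_k=\max_{1\le j\le k}\sum_{i=j}^{k-1}(B_i-A_i)$ is stochastically dominated by the supremum of a random walk with negative drift, which is almost surely finite. So $W_k/k\to0$ in probability. Since $W_k/k\le(B_1+\dots+B_k)/k$, this sequence is uniformly integrable, and $\EX[W_k]/k\to0$.

\subsection{Capacity of the queue-channel}

\begin{theorem}[\cite{Siddhu21}]
\label{thm:queue}
Under the assumptions above, the symmetric GAD queue-channel has capacity
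\[
\lambda(1-\bar h)=\lambda\,\EX_\pi\left[1-h\left(\frac{1-\sqrt{1-p_{\mathrm{eff}}(W)}}2\right)\right]
\]
bits per unit time. Every smaller rate is achievable by preparing and measuring each qubit in the eigenbasis of $\sigma^x$.
\end{theorem}

\begin{proof}
\emph{Converse.} Let $X$ be a uniform message and $Y$ the decoder's guess. Since $X$ is independent of $Z$, we have $I(X;Y)\le I(X;Y|Z)$. Apply Fano's inequality, and then Proposition~\ref{prop:entropy} and~\eqref{eq:info} for each value of $Z$:
\[
(1-\epsilon_k)\log M_k-1\le I(X;Y|Z)\le\EX\sum_{i=1}^k\big[1-h\big(q(W_i)\big)\big]=k\big(1-\bar h+o(1)\big).
\]
The last step uses~\eqref{eq:ergodic} and bounded convergence. Dividing by $T_k$ and letting $k\to\infty$ gives $R\le\lambda(1-\bar h)$.

\emph{Achievability.} Let $0\le R<\lambda(1-\bar h)$, choose $0<\delta<1-\bar h-R/\lambda$, and put $M_k=\lceil2^{RT_k}\rceil$. By~\eqref{eq:bsc}, a word $c\in\{0,1\}^k$ sent in the eigenbasis of $\sigma^x$ is received as $y=c\oplus N$. Given $Z$, the bits $N_i$ are independent and equal $1$ with probability $q(W_i)$. Let $\nu_Z$ be this conditional distribution of $N$, and set
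\[
G_Z=\big\{e\in\{0,1\}^k:\nu_Z(e)\ge2^{-k(\bar h+\delta)}\big\},\qquad\text{so that}\quad|G_Z|\le2^{k(\bar h+\delta)}.
\]
Given $Z$, the variable $-\log\nu_Z(N)$ is a sum of independent terms with means $h(q(W_i))$ and uniformly bounded variances. Chebyshev's inequality and~\eqref{eq:ergodic} give $\Pr(N\notin G_Z)\to0$.

Draw $M_k$ codewords $c_m$ independently and uniformly. Decode $y$ as the unique $m$ with $y\oplus c_m\in G_Z$, and declare an error if there is no unique such $m$. For a message that was not sent, $y\oplus c_m$ is uniform given $Z$. The error probability averaged over codebooks is therefore at most
\[
\Pr(N\notin G_Z)+M_k2^{-k(1-\bar h-\delta)}\to0 .
\]
For each $k$, some codebook does at least as well as this average.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:concl}

The converse for the symmetric GADC comes down to the identity~\eqref{eq:factor} and the inequality~\eqref{eq:key}. The identity lets us treat the channel as a single flip about an axis of our choosing, with the other flip absorbed into the input state. The inequality shows that this flip contributes entropy at least $h(q)$ and leaves two instances of the same problem on one qubit fewer. Beyond these two steps and the concavity of the logarithm, only classical information theory is used, for both the i.i.d.\ channel and the queue-channel.

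The argument is specific to $n=1/2$. For $n\ne1/2$ and $p>0$ the GADC is not unital, so it is not a composition of flips. We do not reprove King's theorem for general unital qubit channels, or the broader results of~\cite{Fang26,OpenAI26,Wu26,AdessoFang26}. It would be interesting to know whether additivity for the asymmetric GADC also follows from a single operator inequality like~\eqref{eq:key}.

\end{document}
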